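# Pacing Data Caps from the Meter Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mobile User (MU) with a monthly data cap can ration data through a shadow price updated from the usage meter. Wang, Gao, Wang and Luo showed that gradient updates lose at most $\pi(\Xi+\Psi)\sqrt T$ against the hindsight optimum over $T$ slots. Here $\pi$ is the overage fee, $\Xi$ bounds the per-slot deviation from the quota, and $\Psi$ is the consumption fluctuation of the optimum. We ask how well any meter-only update can do. For concave rewards and arbitrary inputs, we give a deterministic strategy that loses $O\big(\pi(\Xi+\Psi)L(\Psi/\Xi)\big)$, where $L(x)\sim\log x/\log\log x$ is the inverse factorial. The horizon does not appear. The factor $L$ is optimal for deterministic strategies, and for randomized ones when the input may react to past usage. It disappears if $\Psi$ is known or if past slots are fully revealed. The upper bounds extend to any number of caps when usage responds to prices along a known finite set of directions, with constants depending on that set. No infinite set of directions admits a horizon-free bound.

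## 1 Introduction

### 1.1 Background and Motivation

In the ecosystem of Wang et al. [1], an MU decides in each slot how much content to acquire and how much computation to offload. Both activities draw on one data plan, and usage beyond the cap is billed at the fee $\pi$. The hindsight optimum is a best response to a single shadow price of data. The online strategy of [1] tracks this price by gradient descent.

That update needs very little information. The price is fixed before the slot begins and is revised from the amount of data used. It could therefore be run by an operating system that knows nothing about the MU's satisfaction. We call such strategies *meter-only*.

The guarantee in [1] involves the consumption fluctuation $\Psi$, which measures how far the optimum strays from an even pace. Since $\Psi$ is multiplied by $\sqrt T$, the bound is already linear in $T$ when $\Psi$ is of order $\sqrt T$.

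**Question 1.** *What is the smallest loss, in terms of $\Psi$, that a meter-only strategy can guarantee?*

The fluctuation belongs to a plan that the MU never executes, so the meter does not show it.

**Question 2.** *What does it cost not to know $\Psi$?*

An edge provider may also sell its service with a monthly allowance. One offloading decision then moves two meters, and correcting one can disturb the other.

**Question 3.** *When do the answers survive with several caps?*

### 1.2 Main Results and Key Contributions

We assume concave rewards and affine usage, and make no statistical assumption. Let $L(x)=\min\{j\ge1: j!\ge x\}$.

- *A horizon-free strategy.* For one cap, a deterministic meter-only strategy loses at most $450\,\pi(\Xi+\Psi)L(\Psi/\Xi)$ (Theorem 2).
- *The exact cost of ignorance.* The order of $L$ cannot be reduced, even by randomization when the input may react to past usage (Theorem 3). Knowing $\Psi$ removes the factor, and so does seeing past slots in full (Theorem 2).
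- *A dichotomy for several caps.* Upper bounds of the same order hold for every known finite set of usage directions. For every infinite set, the worst-case loss is unbounded even when $\Psi\le1$ and each slot is seen before acting (Theorem 4).
- *A price process of finite length.* The main tool is a controller for finitely many directions that keeps cumulative excess usage bounded while its price travels a bounded total distance (Theorem 1).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the controller and the strategy. Section 6 gives the lower bounds and Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Online Allocation and Pacing

Jenatton et al. [2] studied dynamic regret under non-additive long-term penalties, a setting that includes overage fees. With a step size tuned to a known $\Psi$, the analysis of [1] gives $\pi\sqrt{\Xi(\Xi+2\Psi)T}$. Dual mirror descent has regret $\tilde O(\sqrt T)$ under several stochastic input models [3], whereas unrestricted inputs force linear regret [4]. Other adversarial guarantees compare with a spending plan [5] or with slowly varying pacing multipliers [6].

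The closest work is by Braverman et al. [7], [8]. In [8] they obtain the horizon-free regret $O(D\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within a given distance $D$ of a schedule. They allow hard budgets, arbitrary experts and several resources. Their learner sees all current rewards and costs before acting.

### 2.2 Price Adjustment and Balancing

Cole, Fleischer and Rastogi [9] study price updates that keep warehouse stocks bounded, under elasticity assumptions. Our direction sets are a continuous analogue of the demand types of Baldwin and Klemperer [10], and Proposition 1 uses the standard conformal decomposition [11]. Our induction on dimension through a finite cover of the sphere resembles the proof of the perceptron cycling theorem [12]. Theorem 4 adapts the perpendicular moves of vector balancing games [13], [14].

This paper differs from [8] in three ways. The benchmark is the hindsight optimum, which ranges over a continuum of price responses. The fluctuation is unknown. Finally, the strategy observes only its own usage.

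## 3 System Model

### 3.1 Slots and Payoff

There are $m$ caps, with total quota $Tq\in\mathbb R^m$ and overage fees $\pi\in\mathbb R^m_{>0}$. Norms are Euclidean, and $[\cdot]^+$ acts on coordinates. Slot $t$ consists of a compact convex decision set $X_t$, a continuous concave reward $f_t$, and an affine usage $h_t:X_t\to\mathbb R^m$ with $\|h_t-q\|\le\Xi$. A plan $\mathbf y$ has payoff

$$S(\mathbf y)=\sum_{t=1}^T f_t(y_t)-\pi\cdot\Big[\sum_{t=1}^T\big(h_t(y_t)-q\big)\Big]^+ .$$

Up to the subscription fee, the problem of [1] is the case $m=1$ with $y=(x,z)$, $0\le z\le x\le1$, and

$$f_t=U_t(x)-E_t\big((x-z)c_t\big)-p_tc_tz,\qquad h_t=d_tx+r_tz .$$

Here $x$ is the content acquired, $z$ is the part processed at the edge, $U_t$ is concave and $E_t$ is convex.

**Definition 1 (Consumption fluctuation [1]).** For an optimal plan $\mathbf y^*$, let $\bar\sigma=\frac1T\sum_t(h_t(y_t^*)-q)$ and

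$$\Psi=\max_{t\le T}\Big\|\sum_{s\le t}\big(h_s(y_s^*)-q-\bar\sigma\big)\Big\| .$$

If several plans are optimal, we take one with the smallest $\Psi$.

### 3.2 Meter-Only Strategies

Let $W_t(\lambda)=\arg\max_{y\in X_t}\{f_t(y)-\lambda\cdot h_t(y)\}$. A meter-only strategy knows $T,q,\pi,\Xi$. Before slot $t$ it posts a price $\lambda_t\in\mathbb R^m$. Some $\hat y_t\in W_t(\lambda_t)$ is executed, with ties broken by the input, and the strategy observes only $h_t(\hat y_t)$.

A slot may depend on earlier prices and usage. We evaluate $\Psi$ and the regret

$$\mathrm{Reg}=S(\mathbf y^*)-S(\hat{\mathbf y})$$

on the realized slots. The average gap studied in [1] is $\mathrm{Reg}/T$.

### 3.3 Usage Directions

Let $\mathcal U=-\mathcal U$ be a set of unit vectors. Write $K(x)$ for the convex cone, containing $0$, generated by $\{u\in\mathcal U:u\cdot x\ge0\}$.

**Definition 2 (Directions).** The input *has directions $\mathcal U$* if, for all $t,\lambda,\mu$,

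$$h_t(y)-h_t(y')\in K(\mu-\lambda)\quad\text{whenever } y\in W_t(\lambda),\ y'\in W_t(\mu).\tag{1}$$

Thus a change in usage splits into moves along $\mathcal U$, each of which obeys the law of demand.

**Proposition 1.** *(i) Every input with one cap has directions $\{\pm1\}$.*

*(ii) Fix finitely many linear forms $\ell_i$ and a finite catalog of matrices. Suppose that $X_t=\{y:\ell_i(y)\in J_{t,i}\ \forall i\}$ for intervals $J_{t,i}$, that $f_t=\sum_i\varphi_{t,i}\circ\ell_i$ with $\varphi_{t,i}$ concave, and that $h_t(y)=a_t+A_ty$ with $A_t$ in the catalog. Then the input has a finite set of directions that depends only on the forms and the catalog.*

With the forms $x$, $z$ and $x-z$, part (ii) covers the model of [1] with any number of caps and finitely many task profiles. It also covers fractional online matching with arbitrary weights.

## 4 Shadow Price Control: Analysis and Insights

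### 4.1 Problem Reformulation

We first set rewards aside. Let $\mathcal U$ lie in a Euclidean space $V$. A *controller* is given a center $o\in V$, a radius $w>0$ and a tolerance $\Gamma>0$. In each slot it posts $\lambda_t\in V$, receives $g_t\in V$ with $\|g_t\|\le\Gamma$, and may then halt. Its *balance* $N$ is the sum of the vectors received so far.

**Definition 3 (Anchor).** A point $\mu$ is a *$\Gamma$-anchor* of a history if one can write $g_t=b_t+\kappa_t$, where $\kappa_t\in K(\mu-\lambda_t)$ and $\|\sum_{t\in I}b_t\|\le\Gamma$ for every interval $I$ of slots.

The optimal shadow price will serve as an anchor, with $b_t$ the centered usage of the optimum.

**Definition 4 (Stability).** For $R\ge1$, a controller is *$R$-stable* if the following hold for all $o,w,\Gamma$ and all histories, including the slot in which it halts.

- (a) $\|\lambda_1-o\|+\sum_t\|\lambda_{t+1}-\lambda_t\|\le Rw$.
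- (b) $\|N\|\le R\Gamma$ at all times.
- (c) If it halts, the history has no $\Gamma$-anchor in the closed ball $B(o,w)$.

### 4.2 One Cap

For $V=\mathbb R$, repeat the following round.

1. *Locate.* Post $o$ until $|N|>2\Gamma$. Let $s$ be the sign of $N$.
2. *Repay.* Post $o+\frac32sw$ until $|N|\le\Gamma$. Halt if $|N|>4\Gamma$.
3. *Shrink.* Replace $(o,w)$ by $(o+sw/2,\ w/2)$.

**Lemma 1.** *This controller is $5$-stable.*

A step may last forever. This is harmless, because the price then rests and the balance stays bounded.

### 4.3 Several Caps

With several caps, repaying in one direction can create debt in another. We therefore move in one direction while a lower-dimensional controller handles the others.

Let $\mathcal U$ be finite, and suppose that stable controllers exist in lower dimensions. For a unit vector $n$, let $P$ be the orthogonal projection onto $n^\perp$. Fix an $R_n$-stable *inner controller* for the space $n^\perp$ with directions $\mathcal U\cap n^\perp$. Put

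$$\epsilon_n=\min\big(\{|u\cdot n|:u\in\mathcal U,\ u\cdot n\ne0\}\cup\{1\}\big),\qquad D_n=\frac{6R_n}{\epsilon_n},\qquad\rho_n=\frac1{4D_n}.$$

**Test$(n,p,r)$.** Start the inner controller with center $0$, radius $r$ and tolerance $4\Gamma/\epsilon_n$. When it proposes $\nu_t$, post $p+\nu_t$ and pass it $Pg_t$. Let $\Delta$ be the sum of the $g_t$ during the test. End after the first slot in which $|n\cdot\Delta|>\Gamma$ or the inner controller halts. The outcome is $+$ if $n\cdot\Delta>\Gamma$, is $-$ if $n\cdot\Delta<-\Gamma$, and is $0$ otherwise.

A point $\mu$ is *ahead of* this test if $\|\mu-p-sn\|\le r$ for some $s\ge D_nr/2$. It is *behind* the test if the same holds for some $s\le-D_nr/2$.

**Lemma 2.** *Throughout a test, $\|\Delta\|\le D_n\Gamma$. Suppose that the test ends and that $\mu$ is a $\Gamma$-anchor of its slots. Then the outcome is $+$ if $\mu$ is ahead, and $-$ if $\mu$ is behind.*

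By compactness, choose a finite set $\mathcal N$ of unit vectors such that every unit vector is within $\rho_n$ of some $n\in\mathcal N$. Let $D=\max_{n\in\mathcal N}D_n$. For each $n\in\mathcal N$, fix a finite $\rho_n$-net $Z_n\subset B(0,1)$ of the unit ball.

**Algorithm 1 (Controller $\mathcal C$).** Repeat the following round.

1. *Locate.* For each $n\in\mathcal N$ and $p\in o+wZ_n$, run Test$(n,p,2\rho_nw)$. Delete from $B(o,w)$ the points ahead of the test unless the outcome is $+$, and the points behind it unless the outcome is $-$. Halt if no point survives.
2. *Repay.* While $\|N\|>2D^2\Gamma$, choose $n\in\mathcal N$ within $\rho_n$ of $N/\|N\|$ and run Test$(n,\ o+D_nwn,\ w)$. Halt unless the outcome is $-$.
3. *Shrink.* Move $o$ to a surviving point and halve $w$.

**Theorem 1.** *For every Euclidean space $V$ and finite $\mathcal U$, there is a deterministic $R$-stable controller, where $R$ depends only on $V$ and $\mathcal U$.*

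## 5 MU Online Strategy

### 5.1 Basic Idea and Strategy

The optimum may leave quota unused or pay for overage, so the controller should not balance raw usage. We add a bookkeeping variable $\sigma\in[-\Xi,\Xi]^m$. The *extended decision* $(y,\sigma)$ has reward and net usage

$$v=f_t(y)-\pi\cdot\sigma^+,\qquad g=h_t(y)-q-\sigma,\qquad\|g\|\le M:=(1+\sqrt m)\,\Xi .$$

An *extended best response* to $\lambda$ maximizes $v-\lambda\cdot g$. We obtain one from $y\in W_t(\lambda)$ by setting $\sigma_i=\Xi$ if $\lambda_i>\pi_i$, $\sigma_i=-\Xi$ if $\lambda_i<0$, and $\sigma_i=0$ otherwise. The resulting $g_t$ can be computed from the meter.

Each optimal $\sigma_i$ is monotone in $\lambda_i$. Hence the net usages of extended best responses satisfy (1) once the coordinate vectors $\pm e_i$ are added to $\mathcal U$. Fix an $R$-stable controller for this enlarged set.

**Algorithm 2 (Strategy $\mathcal B$).** In epoch $j=1,2,\dots$, start a fresh controller with center $0$, radius $\|\pi\|$ and tolerance $\Gamma_j=j!\,M$. Post its prices and pass it the net usages $g_t$. When it halts, begin the next epoch.

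Each epoch can lose order $\|\pi\|\Psi$ without any sign of it on the meter. Doubling the tolerance would create too many epochs, while very fast growth would overshoot $\Psi$. Factorial growth balances the two costs.

### 5.2 Performance Analysis

**Lemma 3.** *Let $I$ be the slots of one run of this controller with center $0$, radius $\|\pi\|$ and tolerance $\Gamma\ge M$. Let $(v'_t,g'_t)$ be any extended decisions such that $g'$ has all interval sums in $I$ of norm at most $A$. Then*

$$\sum_{t\in I}(v'_t-v_t)+\|\pi\|\Big\|\sum_{t\in I}g_t\Big\|\le3R^2\|\pi\|(A+\Gamma).$$

**Theorem 2.** *Let $\mathcal U$ be finite and known. There is a constant $C=C(m,\mathcal U)$ such that the following hold for every $T$ and every input with directions $\mathcal U$.*

*(i) The meter-only strategy $\mathcal B$ satisfies*

$$\mathrm{Reg}\le C\|\pi\|(\Xi+\Psi)\,L(\Psi/\Xi).$$

*For one cap, this bound holds with the constant $450$.*

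*(ii) Given a bound $\bar\Psi\ge\Psi$, a deterministic meter-only strategy has $\mathrm{Reg}\le C\|\pi\|(\Xi+\bar\Psi)$.*

*(iii) If $(X_t,f_t,h_t)$ is revealed after slot $t$, a deterministic strategy that does not know $\Psi$ has $\mathrm{Reg}\le C\|\pi\|(\Xi+\Psi)$.*

By Proposition 1(i), the theorem applies to every instance of the MU's problem in [1]. For bounded $\Psi$, it improves the average gap from $O(1/\sqrt T)$ to $O(1/T)$.

## 6 Performance Limits

### 6.1 The Cost of Not Knowing the Fluctuation

Linear dependence on the fluctuation is unavoidable, by the usual spend-or-save example. Take $\pi=1$ and value all data at $1/2$ per unit. Allow any usage in $[q,q+1]$ for $\bar\Psi$ slots. Then, according to one fair coin, force usage $q$ or $q-1$ for $\bar\Psi$ slots. Here $\Psi\le\bar\Psi$, and every strategy has expected regret at least $\bar\Psi/4$.

Meter-only strategies must lose more.

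**Theorem 3.** *Let $m=1$, $\pi=1$ and $q=\Xi=2$. Let $k\ge2$ be even, $H=(4k)^{2k}$ and $T\ge1600k^2H^2$. For every randomized meter-only strategy there are $\bar\Psi\le10H$ and a random input, which may react to past usage, such that $\Psi\le\bar\Psi$ always and*

$$\mathbb E[\mathrm{Reg}]\ge\frac k{200}\,\pi(\Xi+\bar\Psi).$$

*For a deterministic strategy, a fixed input suffices.*

Since $\log H=2k\log(4k)$, we obtain the following.

**Corollary 1.** *Suppose that a meter-only strategy for one cap is not told $\bar\Psi$, and guarantees $\mathbb E[\mathrm{Reg}]\le\pi(\Xi+\bar\Psi)\,\phi(\bar\Psi/\Xi)$ for all $T$, all $\bar\Psi$ and all such inputs with $\Psi\le\bar\Psi$. If $\phi$ is nondecreasing, then $\phi(x)=\Omega(\log x/\log\log x)$. Hence Theorem 2(i) has the optimal order.*

In each slot of the construction, the best reward is a concave increasing function of usage on an interval. For strategies with bounded prices, such a slot can be written in the model of [1]. One takes $r_t=c_t=0$ and enforces the lower usage limit by a steep initial piece of $U_t$.

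### 6.2 Infinitely Many Directions

**Theorem 4.** *Allow randomized strategies that see each slot and then choose any decision. Consider inputs fixed in advance with $\Xi=1$ and $\Psi\le1$.*

*(i) For every $\pi$ and every infinite $\mathcal U$, the minimax expected regret over inputs with directions $\mathcal U$ tends to infinity with $T$.*

*(ii) For $m=2$ and $\pi=(1,1)$, with directions unrestricted, it is at least $\lfloor\sqrt{T/2}\rfloor/16$. This holds even if each slot offers at most one divisible task, with nonnegative usage.*

Theorems 2 and 4 show that a horizon-free bound exists exactly when $\mathcal U$ is finite. In part (ii), the two coordinates can be read as a task's raw data and its CPU cycles. A second cap on edge computation thus brings back the $\sqrt T$ loss when the number of cycles per bit varies freely.

## 7 Conclusion and Future Work

With one cap and concave rewards, the meter suffices for a loss that does not depend on the horizon. Not knowing the fluctuation costs an inverse-factorial factor. With several caps, horizon-free guarantees hold exactly for finite direction sets. Two problems remain open.

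- Our constants are not optimized, so the improvement over [1] is asymptotic. For several caps, $R$ comes from compactness, and we have no explicit estimate of it.
- For randomized strategies, Theorem 3 uses inputs that react to past usage. Randomization may reduce the factor $L$ against inputs fixed in advance.

## Appendix A

**Proof of Proposition 1.** Let $y\in W_t(\lambda)$ and $y'\in W_t(\mu)$. Adding their optimality inequalities gives $(\mu-\lambda)\cdot(h_t(y)-h_t(y'))\ge0$. This proves (i).

For (ii), the signs of the $\ell_i$ divide the decision space into finitely many closed polyhedral cones. Fix finitely many generators for each. Let $\mathcal U$ consist of the normalized nonzero images of these generators under the catalog matrices, together with their negatives.

Write $y-y'$ as a sum of nonnegative multiples of the generators of its cone, and let $\delta$ be one term. Each $\ell_i(\delta)$ lies between $0$ and $\ell_i(y-y')$, so $y'+\delta$ and $y-\delta$ are feasible. Concavity and then optimality give

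$$0\le f_t(y'+\delta)-f_t(y')+f_t(y-\delta)-f_t(y)\le(\mu-\lambda)\cdot A_t\delta .$$

Thus every $A_t\delta$ lies in $K(\mu-\lambda)$, and so does their sum. ∎

## Appendix B

**Proof of Lemma 1.** A round starts with $|N|\le\Gamma$, and locating ends with $2\Gamma<|N|\le3\Gamma$. The halting rule keeps $|N|\le5\Gamma$. The price travels $\frac32w+w$ in a round, hence at most $5$ times the initial radius in total.

Let $\mu\in[o-w,o+w]$ be an anchor, and suppose by symmetry that $s=+1$. While a price above $\mu$ is posted, the balance rises by at most $\Gamma$. It rose by more than $\Gamma$ while locating, so $\mu\ge o$ and $\mu$ lies in the next interval. The repaying price exceeds $\mu$, so $N\le4\Gamma$ during that step and the controller does not halt. ∎

**Proof of Lemma 2.** The stopping rule gives $|n\cdot\Delta|\le2\Gamma$. Inner stability gives $\|P\Delta\|\le4R_n\Gamma/\epsilon_n$. Hence $\|\Delta\|\le D_n\Gamma$.

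Let $\mu$ be ahead, with parameter $s$. The other case is symmetric. Since $\|\nu_t\|\le R_nr$,

$$\|\mu-\lambda_t-sn\|\le2R_nr<s\epsilon_n .$$

Therefore every $u\in\mathcal U$ with $u\cdot n<0$ has $u\cdot(\mu-\lambda_t)<0$. In the decomposition $g_t=b_t+\kappa_t$, we can thus split $\kappa_t=\kappa_t^0+\kappa_t^+$. The first part uses generators of $K(\mu-\lambda_t)$ orthogonal to $n$, and the second uses generators with $u\cdot n\ge\epsilon_n$.

It follows that $\epsilon_n\|\kappa_t^+\|\le n\cdot\kappa_t^+=n\cdot(g_t-b_t)$. Summing over the test,

$$0\le\epsilon_n\sum_t\|\kappa_t^+\|\le n\cdot\Delta+\Gamma\le3\Gamma.\tag{2}$$

In particular, the outcome is not $-$.

Now write $Pg_t=P(b_t+\kappa_t^+)+\kappa_t^0$. By (2), the first term has interval sums of norm at most $\Gamma+3\Gamma/\epsilon_n\le4\Gamma/\epsilon_n$. For $u\perp n$ we have $u\cdot(\mu-\lambda_t)=u\cdot(P(\mu-p)-\nu_t)$. So $P(\mu-p)$, whose norm is at most $r$, is a $(4\Gamma/\epsilon_n)$-anchor of the inner history. The inner controller has therefore not halted, and the outcome is $+$. ∎

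**Proof of Theorem 1.** We use induction on $\dim V$. In dimension zero, post $0$ and never halt. Otherwise use Algorithm 1. Every test takes at least one slot. Let $F=\sum_{n\in\mathcal N}|Z_n|$ be the number of locating tests in a round.

*Part I: The survivors have diameter at most $w/2$.* Let $\mu,\mu'\in B(o,w)$ be at distance $d\in(w/2,2w]$. Choose $n\in\mathcal N$ within $\rho_n$ of $(\mu-\mu')/d$, and $p\in o+wZ_n$ within $\rho_nw$ of their midpoint. With $r=2\rho_nw$,

$$\|\mu-p-\tfrac d2n\|\le r,\qquad\|\mu'-p+\tfrac d2n\|\le r,\qquad\tfrac d2>\tfrac w4=\tfrac12D_nr .$$

So $\mu$ is ahead of this test and $\mu'$ is behind it. Every outcome deletes at least one of them.

*Part II: Property (c).* Let $\mu$ be an anchor of the whole history that lies in the current ball. It is an anchor of every test, so by Lemma 2 it is not deleted. It is behind every repaying test, with $s=-D_nw$, so each such test that ends has outcome $-$. The controller therefore does not halt in this round. By Part I, $\mu$ lies in the next ball, and the argument repeats.

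*Part III: Property (b).* Consider a repaying test that starts at balance $N$ and has outcome $-$. Then

$$\frac{N\cdot\Delta}{\|N\|}\le-\Gamma+\rho_nD_n\Gamma=-\tfrac34\Gamma .$$

Since $\|N\|>2D^2\Gamma$,

$$\|N+\Delta\|\le\|N\|+\frac{N\cdot\Delta}{\|N\|}+\frac{\|\Delta\|^2}{2\|N\|}\le\|N\|-\frac\Gamma2 .$$

A round starts with $\|N\|\le2D^2\Gamma$, and locating adds at most $FD\Gamma$. Hence a round starts at most $2FD+1$ repaying tests, and always $\|N\|\le(2D^2+(F+1)D)\Gamma$.

*Part IV: Property (a).* Inserting a return to $o$ after each test can only lengthen the path. Each resulting excursion has length at most $2(\|p-o\|+R_nr)\le4Dw$. Moving the center costs at most $w$. A round thus has length at most $(4D(F+2FD+1)+1)w$. The radii halve, so these lengths sum to a constant times the initial radius. ∎

## Appendix C

**Proof of Lemma 3.** The strategy's extended decision is a best response, so $v'_t-v_t\le\lambda_t\cdot(g'_t-g_t)$. Number the slots of $I$ from $1$ and put $\lambda_0=0$. Summation by parts and stability give

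$$\sum_t\lambda_t\cdot(g'_t-g_t)=\sum_t(\lambda_t-\lambda_{t-1})\cdot\sum_{s\ge t}(g'_s-g_s)\le R\|\pi\|(A+2R\Gamma).$$

Adding $\|\pi\|\|\sum_tg_t\|\le R\|\pi\|\Gamma$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\Lambda=\prod_i[0,\pi_i]$. We have

$$S(\mathbf y)=\min_{\lambda\in\Lambda}\sum_t\big[f_t(y_t)-\lambda\cdot(h_t(y_t)-q)\big].$$

By the minimax theorem, some $\lambda^*\in\Lambda$ forms a saddle point with $\mathbf y^*$. Thus $y_t^*\in W_t(\lambda^*)$ and $\lambda^*\cdot\bar\sigma=\pi\cdot\bar\sigma^+$. So $(y_t^*,\bar\sigma)$ is an extended best response to $\lambda^*$.

Denote its reward and net usage by $(v_t^*,g_t^*)$. Then $\sum_tv_t^*=S(\mathbf y^*)$ and $\sum_tg_t^*=0$, and all interval sums of $g^*$ have norm at most $2\Psi$. By (1), $\lambda^*$ is a $\Gamma$-anchor of every run with $\Gamma\ge2\Psi$. Subadditivity of $[\cdot]^+$ gives

$$\mathrm{Reg}\le\sum_t(v_t^*-v_t)+\|\pi\|\Big\|\sum_tg_t\Big\|.\tag{3}$$

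*(i)* Let $L=L(\Psi/\Xi)$. Since $\Gamma_L\ge2\Xi\,L!\ge2\Psi$, there are at most $L$ epochs. Minimality of $L$ gives $\sum_{j\le L}j!\le2\,L!\le2L\max(1,\Psi/\Xi)$. Apply Lemma 3 to each epoch with $A=2\Psi$, and use (3):

$$\mathrm{Reg}\le3R^2\|\pi\|\sum_{j\le L}(2\Psi+\Gamma_j)\le6R^2(2+\sqrt m)\,\|\pi\|(\Xi+\Psi)L .$$

For $m=1$, Lemma 1 gives $R=5$ and hence the constant $450$.

*(ii)* Use one run with $\Gamma=\max(M,2\bar\Psi)$. It never halts, and Lemma 3 and (3) give the bound.

*(iii)* An *$A$-witness up to $t$* is a price in $\Lambda$ together with extended best responses to it in slots $1,\dots,t$, whose net usage has all interval sums of norm at most $A$. Whether one exists is known after slot $t$.

In epoch $j$, run a fresh controller with $\Gamma_j=2^jM$. End the epoch after its first slot $t_j$ up to which no $(\Gamma_j/2)$-witness exists. The last epoch $J$ ends at $t_J=T$.

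By induction on $j$, there is a $\Gamma_j$-witness $(\mu_j,v^j,g^j)$ up to $t_j$. Indeed, a $(\Gamma_j/2)$-witness exists up to $t_j-1$, either by the ending rule or by the previous epoch, and one more slot adds at most $M\le\Gamma_j/2$. The price $\mu_j$ is an anchor, so the controller never halts. The optimum supplies a $2\Psi$-witness, so $\Gamma_J\le\max(2M,8\Psi)$.

Optimality at $\mu_j$ gives

$$\sum_{t\le t_j}(v_t^{j+1}-v_t^j)\le\mu_j\cdot\sum_{t\le t_j}(g_t^{j+1}-g_t^j)\le3\|\pi\|\Gamma_j ,$$

and likewise $\sum_{t\le T}(v_t^*-v_t^J)\le\|\pi\|\Gamma_J$. Telescoping, with $t_0=0$, yields

$$\sum_tv_t^*\le\sum_j\ \sum_{t_{j-1}<t\le t_j}v_t^j+3\|\pi\|\sum_j\Gamma_j .$$

Apply Lemma 3 in epoch $j$ to $(v^j,g^j)$ with $A=\Gamma_j$. By (3), $\mathrm{Reg}\le2(6R^2+3)\|\pi\|\Gamma_J$. ∎

## Appendix D

**Proof of Theorem 3.** Put $B=16k^2$, so that $H=B^k$, and let $\ell=800kH^2$.

*Part I: The base input.* There are $k$ stages of $\ell$ steps, and each step has two slots. In stage $j$, let $s=(-1)^j$.

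- The first slot has variables $y\in[0,B^j/\ell]$ and $y'$. Its usage is $h=q+s(y+y'-1)$ and its reward is $h/2+y/4+y'/8$. A fresh fair coin forces $y'$ to be $0$ or $2$.
- The second slot has no decision. Its usage is $h=q-s(\hat y'-1)$, where $\hat y'$ is the value just realized, and its reward is $h/2$.

All remaining slots have forced usage $q$. Ties are broken towards zero. With $N=\sum_t(h_t-q)$, the payoff of a plan is

$$\text{constant}+\sum(y/4+y'/8)-|N|/2.\tag{4}$$

Call a step *active* if the price in its first slot satisfies $s(\lambda-\frac12)<\frac14$, and *passive* otherwise. In an active step, $y$ takes its maximum.

*Part II: Some stage is often active.* Suppose that for some $j$, with probability at least $1/(2k)$, at least half the steps of stage $j$ are active. Replace all slots after stage $j$ by slots of forced usage $q$. This does not affect the earlier play.

Let $A=\sum_{1\le i<j}B^i\le2B^{j-1}$, and let $Y$ be a plan's total of $y$ in stage $j$. By (4), the plan's payoff exceeds that of the plan $y\equiv0$ by at most

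$$(A+Y)/4-(Y-A)/2=(3A-Y)/4 .$$

Every optimal plan therefore has $Y\le3A$. The plan $y\equiv0$ has fluctuation at most $1$, and changing usages by a total absolute amount $X$ changes the fluctuation by at most $X$. So $\Psi\le4A+1\le\bar\Psi:=9B^{j-1}$.

On the stated event the strategy has $Y\ge B^j/2$, so its regret is at least $(8k^2-6)B^{j-1}/4\ge k^2B^{j-1}$. Regret is never negative. Hence

$$\mathbb E[\mathrm{Reg}]\ge kB^{j-1}/2\ge k(\Xi+\bar\Psi)/22 .$$

*Part III: No stage is often active.* Otherwise, under the base input, the event $\mathcal E$ that every stage has at least $\ell/2$ passive steps has probability at least $1/2$.

Modify the input by marking each step independently with probability $\varepsilon=4H/\ell$. In a marked step, *free* the variable $y'$ to range over $[0,2]$. Call a freed step *missed* if $\hat y'=0$. Every freed passive step is missed. Suspend freeing for the rest of a stage once it has $H$ misses, and stop freeing for good after a stage that ends with fewer.

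Condition on the strategy's random seed and its observations before a step. The next $\hat y'$ lies in $\{0,2\}$, and each value has probability within $\varepsilon/2$ of $1/2$. The observations in that step are determined by $\hat y'$ and the price. By the chain rule, the relative entropy of the modified observation law with respect to the base law is at most $k\ell\varepsilon^2=1/50$. Pinsker's inequality gives $\Pr(\mathcal E)\ge2/5$ under the modified input.

A step's price is chosen before its mark. So the marks of the first $\ell/2$ passive steps of a stage, padded with fresh coins if needed, are independent. Their sum has mean $2H$ and variance at most $2H$. By Chebyshev's inequality, it is below $H$ with probability at most $2/H$.

Thus, with probability at least $2/5-2k/H\ge1/4$, every stage has exactly $H$ misses. On that event, take the strategy's plan on the realized slots and raise $y'$ to $2$ in all missed steps. Since $k$ is even, $N$ is unchanged, and (4) increases by $kH/4$. Hence $\mathbb E[\mathrm{Reg}]\ge kH/16$.

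It remains to bound $\Psi$ on every realization. Consider the *full plan*, which maximizes all free variables. To its partial sums of $h-q$, the variables $y$ contribute at most $H$ in absolute value, the misses at most $2H$, and an unfinished step at most $1$. So its final sum has absolute value at most $3H$, and its fluctuation is at most $6H+1$.

An optimal plan cannot fall short of the full plan in stages of both signs, since restoring equal amounts would increase (4). Its total shortfall is at most $3H$, since otherwise restoring a little would both add reward and reduce $|N|$. Therefore $\Psi\le9H+1\le\bar\Psi:=10H$, and $\mathbb E[\mathrm{Reg}]\ge k(\Xi+\bar\Psi)/176$.

For a deterministic strategy, in either case fix a realization whose regret is at least the mean. ∎

## Appendix E

**Proof of Theorem 4.** *Part I: A common construction.* Let $(\xi_j)$ be a martingale on a finite subset of $[-1,1]$. It moves to an adjacent point at each step until it is absorbed at $\pm1$. Let $Z(\xi)=a+\xi b$ lie in $\prod_i[-\pi_i/2,\pi_i/2]$ for $|\xi|\le1$. Suppose that each non-absorbing point has a vector $u(\xi)$ with

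$$\|u(\xi)\|\le1,\qquad u(\xi)\cdot Z(\xi)=0,\qquad u(\xi)\cdot b\ge\gamma>0 .$$

Use $J=\lfloor T/2\rfloor$ rounds of two slots, indexed by $j=0,\dots,J-1$. Every slot has reward $\frac12\pi\cdot h$. The first slot of round $j$ has usage $q+y_ju(\xi_j)$ with $y_j\in[0,1]$. The second has forced usage $q-\chi_ju(\xi_j)$, where $\chi_j=\mathbf 1\{\xi_{j+1}<\xi_j\}$. After absorption, and in any leftover slot, usage is forced to be $q$. Accordingly we set $u(\pm1)=0$.

With $N=\sum_j(y_j-\chi_j)u(\xi_j)$, the payoff is a constant minus $\frac12\sum_i\pi_i|N_i|$. The plan $y_j=\chi_j$ is thus optimal and has fluctuation at most $1$. Moreover $\mathrm{Reg}\ge Z(\xi_J)\cdot N$.

By the martingale property, we may replace $Z(\xi_J)$ by $Z(\xi_{j+1})$ in the expectation of the $j$-th term. Also $Z(\xi_{j+1})\cdot u(\xi_j)=(\xi_{j+1}-\xi_j)\,b\cdot u(\xi_j)$. The decision $y_j$ precedes this increment, so its term has mean zero. The downward part of a mean-zero increment carries half its absolute mean. Hence

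$$\mathbb E[\mathrm{Reg}]\ge\frac\gamma2\,\mathbb E\sum_{j<J}|\xi_{j+1}-\xi_j|.\tag{5}$$

The input does not depend on the strategy, so some fixed realization satisfies the same lower bound.

*Part II: Proof of (i).* Let $u_\infty$ be an accumulation point of $\mathcal U$. For any $k$, choose distinct $u_1,\dots,u_k\in\mathcal U$ within $1/4$ of it. Put $\alpha=\min_i\pi_i/4$ and $b=\alpha u_\infty$.

The points $u_i/(u_i\cdot u_\infty)$ of the hyperplane $u_\infty+u_\infty^\perp$ are distinct. So there is $a\perp u_\infty$ of norm $\alpha$ for which the numbers $\theta_i=-(u_i\cdot a)/(u_i\cdot b)$ are distinct. They satisfy $|\theta_i|\le1/3$.

Run the martingale on $\{-1,\theta_1,\dots,\theta_k,1\}$ from $\xi_0=\theta_1$, with $u(\theta_i)=u_i$ and $\gamma=3\alpha/4$. Each slot varies along a single $u_i$, so the input has directions $\mathcal U$.

The walk never jumps over $\theta_i$. Therefore $|\xi_j-\theta_i|$ has nonzero drift only at $\theta_i$, where the drift is the expected step length. The steps leaving $\theta_i$ thus have total expected length

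$$\mathbb E|\xi_\infty-\theta_i|-|\xi_0-\theta_i|=1-\theta_i\xi_0-|\xi_0-\theta_i|\ge\tfrac29 .$$

By (5) and monotone convergence, the minimax regret is at least $\gamma k/10$ for all large $T$. Since $k$ is arbitrary, (i) follows.

*Part III: Proof of (ii).* Take $Z(\xi)=\frac14(\xi-1,\xi+1)$ and $u(\xi)=\frac12(1+\xi,1-\xi)$, so that $\gamma=1/4$. Let $k=\lfloor\sqrt{T/2}\rfloor$, which we may assume is positive. Use the simple random walk from $0$ with step $1/k$.

Let $\tau$ be its absorption time and $\tau'=\min(\tau,k^2)$. Optional stopping gives $\mathbb E\tau'=k^2\,\mathbb E\xi_{\tau'}^2\ge k^2\Pr(\tau\le k^2)$. Also $\mathbb E\tau'\ge k^2\Pr(\tau>k^2)$. Hence $\mathbb E\tau'\ge k^2/2$, and (5) gives $\mathbb E[\mathrm{Reg}]\ge k/16$. ∎
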